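# When can extensional coverage be trusted? General logic programs with partially known background knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical learners accept a program when it extensionally covers the positive examples and extensionally rejects the negative ones. Call a program *reliable* if passing this test always implies that it proves the examples. We ask when a learner can restrict itself to reliable programs without losing any definable concept.

We consider function-free programs with negation on finite domains. Predicates may be invented, and are then tested extensionally too. Some basic predicates are completely known and range over a given class of structures. The others have arbitrary three-valued interpretations.

We prove that every program has a reliable equivalent if and only if the completely known predicates define, in fixpoint logic, a ranking of tuples with at least as many ranks as there are constants. This holds for every class of structures, under both Fitting semantics and the well-founded semantics. Under Fitting semantics, the condition remains necessary even if the new program may prove more than the old one. Under the same semantics, when the only completely known predicate is a ranking of the $n$ constants, transitive closure needs $(\log n)^{\Omega(1)}$ ranks, and this many suffice.

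## 1 Introduction

A system such as FOIL or ICN tests a recursive clause by looking up its recursive calls among the examples. The test is cheap, but it allows examples to justify one another in a circle.

**Example 1.** Let $P_{path}$ be the program

$$
\begin{aligned}
path(X,Y)&\leftarrow edge(X,Y).\\
path(X,Y)&\leftarrow edge(X,Z),\ path(Z,Y).
\end{aligned}
$$

Suppose that the only true facts are $edge(a,b)$ and $edge(b,a)$. The positive examples $path(a,c)$ and $path(b,c)$ are both extensionally covered, and neither is proved.

Several remedies are known.

- Bergadano and Gunetti [2] obtain missing examples by queries.
- Cameron-Jones and Quinlan [4] order the constants and admit only descending recursive calls.
- Martin and Vrain [15] allow negation and unknown background facts, and check each learned program through its recursive dependencies. They motivate this check by arguing, from an example, that restrictions on syntax cannot do the job satisfactorily.

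An example shows that one program is unsafe. It leaves open whether another program for the same concept is safe. This leads to our question:

> *When can every program be rewritten so that the extensional test is always right?*

If the knowledge base is total, the answer is "always". This follows from the closest earlier result we know, the theorem of Flum, Kubierschky and Ludäscher [8] that total programs express all fixpoint queries on finite databases. No ordering is needed there.

We answer the question for the three-valued knowledge bases of [15]. Rewriting is always possible exactly when the completely known part of the knowledge base defines a sufficiently long ranking of tuples, which we call a *clock* (theorems 1 and 2). It is not surprising that a clock suffices, since this is the idea of [4]. The main result is the converse: whatever the completely known relations are, nothing can replace a clock. In particular, the rewriting given by [8] cannot be extended to unknown facts. One clause from the example session of [15] is already as hard to rewrite as any program.

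The converse rests on a depth lower bound for monotone circuits. Polynomial depth bounds go back to Raz and McKenzie [18], and strong size-depth trade-offs appear in [6, 10]. We need a bound in which the hard inputs on one side involve only a constant number of elements. We prove one directly, adapting the lifting method of [9, 14].

Section 2 fixes the semantics and section 3 defines reliability. Section 4 gives the characterization, and section 5 treats $P_{path}$. The longer proofs are in the annexes.

## 2 Semantics

### 2.1 Programs and knowledge bases

A knowledge base has a finite domain $U$ of $n\ge2$ constants. Its basic predicates are of two kinds.

- The *closed* predicates, which include equality, are completely known. They form a finite structure $A$ on $U$, which we identify with its set of true ground literals. We write $|A|=n$.
- The *open* predicates are given by a consistent set $K$ of ground literals, the *open part*. An atom not decided by $K$ is unknown.

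Throughout, $\mathcal C$ is an arbitrary class of structures $A$ over a fixed finite set of closed predicates.

A *program* $P$ is a finite set of clauses whose bodies are conjunctions of literals. Clauses contain no function symbols or constants; a constant can be named by a closed unary predicate. Variables range over $U$, and a letter may stand for a tuple. The non-basic predicates are called *defined*, and only they occur in heads. One of them is the *target* and the others are *invented*.

Fix $A$, and write $-l$ for the complement of a literal $l$. For a set $I$ of ground literals of the defined predicates, $F_{P,K}(I)$ contains:

- each defined atom that heads a ground clause whose body lies in $I\cup A\cup K$;
- the negation of each defined atom all of whose ground clauses have a body literal $l$ with $-l\in I\cup A\cup K$.

This is evaluation in Kleene's strong three-valued logic. The operator is monotone in $I$ and in $K$, and it preserves consistency. Its least fixpoint $M_P(K)$ is the *Fitting semantics* [7], and is monotone in $K$. By a *fixpoint* we always mean a consistent one.

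### 2.2 Fixpoint logic and types

LFP is first-order logic extended with least fixpoints of positive formulas. Two $k$-tuples of a structure $B$ have the same *$k$-type* if they satisfy the same first-order formulas written with $k$ variables. Let $\tau_k(B)$ be the number of $k$-types in $B$. Concatenating tuples gives

$$
\tau_{jk}(A)\ge\tau_k(A)^j,\qquad \tau_k(A,a_1,\dots,a_c)\le\tau_{k+c}(A),\tag{1}
$$

where $(A,a_1,\dots,a_c)$ is $A$ with $c$ named elements. We use two classical facts about finite structures.

- Every LFP formula is equivalent to a first-order formula about the least fixpoint of a single positive first-order formula [11].
- For each $k$, an LFP formula defines on every finite structure a total preorder of the $k$-tuples whose classes are the $k$-types [1, 5].

## 3 Reliable programs

### 3.1 Reliability criteria

A *sample* $E$ is a consistent set of ground literals of the defined predicates. It *passes* the extensional test if $E\subseteq F_{P,K}(E)$. In the terms of [15], its positive examples are covered and its negative examples are rejected. Invented predicates are tested like the target, since otherwise a renaming would hide all recursion from the test.

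**Definition 1.** *$P$ is* reliable *over $\mathcal C$ if, for all $A\in\mathcal C$ and all $K$, every passing sample is contained in $M_P(K)$. It is* weakly reliable *if this holds for the target literals of every passing sample.*

**Lemma 1.** *$P$ is reliable over $\mathcal C$ if and only if $F_{P,K}$ has a unique fixpoint for all $A\in\mathcal C$ and all $K$.*

*Proof.* Every fixpoint is a passing sample that contains $M_P(K)$. Conversely, iterating $F_{P,K}$ from a passing sample gives an increasing sequence of consistent sets, which ends in a fixpoint. ∎

Reliability does not exclude unbounded recursion, even without an ordering.

**Example 2.** Add to $P_{path}$ the clause $path(X,Y)\leftarrow edge(X,Z),\,path(Z,Z)$. Consider first a total $K$. If $x$ reaches a cycle, then every $path(x,y)$ is derivable. For the other $x$, the values are forced by induction on the length of the longest path from $x$. So there is only one two-valued fixpoint. For a partial $K$, apply this to the true atoms of a fixpoint, and again to its non-false atoms. The new program is therefore reliable, although it no longer defines paths.

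The next definition is modelled on the reformulation and strong induction criteria of [15].

**Definition 2.** *Let $P$ and $Q$ have the same target and the same available basic predicates. $Q$ is a* reformulation *of $P$ over $\mathcal C$ if $M_P(K)$ and $M_Q(K)$ have the same target literals for all $A\in\mathcal C$ and all $K$. It is an* extension *of $P$ if every target literal of $M_P(K)$ always belongs to $M_Q(K)$.*

### 3.2 Total knowledge

The following lemma is a form of the theorem of [8]. Annex A gives a short proof for our conventions.

**Lemma 2.** *Every LFP-definable relation on the closed predicates is defined by a program whose operator has, on every $A$, a unique fixpoint. This fixpoint is total.*

We also use the clause $und\leftarrow\neg und$, which leaves $und$ undefined in every fixpoint.

Suppose that $P$ has target $q$ and uses no open predicate. The true and the false atoms of $q$ then form LFP-definable relations $q^+$ and $q^-$. Lemma 2 and the clauses

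$$q(X)\leftarrow q^+(X).\qquad q(X)\leftarrow\neg q^-(X),\ und.$$

give a reliable reformulation over every class. Any obstacle must therefore come from the open predicates.

## 4 Clocks

### 4.1 Definition and construction

**Definition 3.** *A* clock *for $\mathcal C$ is an LFP formula on the closed predicates that defines, on each $A\in\mathcal C$, a total preorder of the tuples of some fixed length with at least $|A|$ classes.*

Let $P$ have $b$ defined predicates, of arity at most $v$, and target $q$. The $(v+b+1)$-th lexicographic power of a clock has classes numbered $0,\dots,L$, with $L\ge2bn^v$. Use lemma 2 to define $first(T)$, $last(T)$ and $next(T',T)$. They say that $T$ is in class $0$, that $T$ is in class $L$, and that the class of $T$ immediately follows that of $T'$.

The *clocked version* of $P$ consists of these definitions, the clause for $und$, and the following clauses:

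$$
\begin{array}{ll}
\hat p(X,T)\leftarrow first(T),\ und & \text{for each defined predicate } p,\\
\hat p(X,T)\leftarrow next(T',T),\ \hat l_1,\dots,\hat l_j & \text{for each clause } p(X)\leftarrow l_1,\dots,l_j,\\
q(X)\leftarrow last(T),\ \hat q(X,T). &
\end{array}
$$

Here $\hat l$ is $l$ if $l$ is basic. Otherwise it is obtained by replacing the atom $p'(Y)$ of $l$ by $\hat p'(Y,T')$.

For a given clock, being a clocked version is a syntactic property. It is a bias that guarantees reliability and loses no concept.

### 4.2 The characterization

Two programs will serve as tests. The first, $P_{pos}$, is one of the clauses learned by ICN in [15]:

$$pos(X)\leftarrow fraction(X,Y,Z),\ pos(Y),\ pos(Z).$$

The second, $P_{race}$, has target $q$:

$$
\begin{aligned}
q(X,X')&\leftarrow r(X,Y,Z),\ \neg p(Y,X'),\ \neg p(Z,X').\\
p(X,X')&\leftarrow s(X',Y',Z'),\ \neg q(X,Y'),\ \neg q(X,Z').
\end{aligned}
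$$

The predicates $fraction$, $r$ and $s$ are open.

**Theorem 1.** *Under Fitting semantics, the following are equivalent for every class $\mathcal C$.*

1. *Every program has a reliable reformulation over $\mathcal C$.*
2. *$P_{pos}$ has a weakly reliable reformulation over $\mathcal C$.*
3. *$P_{race}$ has a weakly reliable extension over $\mathcal C$.*
4. *There is a $k$ such that $\tau_k(A)\ge|A|$ for all $A\in\mathcal C$.*
5. *$\mathcal C$ has a clock.*

The proof is in annex C. Item 3 shows that the trick of example 2, which gains reliability by proving more, does not work for all programs.

**Example 3.** A closed linear order or successor relation provides a clock. Bare domains of unbounded size do not. Absence of symmetry is not enough either. Choose, for each $j$, a rigid graph satisfying the extension axioms with at most $j$ variables; almost all large graphs will do. On this class each $\tau_k$ is bounded, so there is no clock.

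The framework of [15] also admits the well-founded semantics [20]. Definitions 1 and 2 apply to it once $M_P(K)$ is replaced by the well-founded model, with unknown basic atoms kept undefined.

**Theorem 2.** *Under the well-founded semantics, every program has a reliable reformulation over $\mathcal C$ if and only if $\mathcal C$ has a clock.*

The proof is in annex D.

### 4.3 Why a clock is needed

The answers of a reliable program can be computed from above. Fill in the unknown facts and compute the semantics, then forget these facts and iterate the operator downwards. On a knowledge base with few types, the iteration stops quickly. Truncating it gives a shallow monotone circuit, and we show that no such circuit exists.

A *core* of a relation $R\subseteq U^3$ is a nonempty set in which every $x$ has a triple $(x,y,z)\in R$ with $y$ and $z$ in the set. A relation without a core is *core-free*.

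A *pattern* $G$ is a finite set $V$ of $c$ vertices with two successor maps $i\mapsto i'$ and $i\mapsto i''$. Fix disjoint blocks $U_i\subseteq U$, for $i\in V$, each of size $N=\lfloor n/c\rfloor$. For $y\in Y=\prod_iU_i$, put

$$G_y=\{(y_i,y_{i'},y_{i''}) : i\in V\}.$$

The entries of $y$ form a core of $G_y$.

Our monotone circuits have AND and OR gates of unbounded fan-in. Inputs count as gates, and constants are gates without children.

**Lemma 3.** *For every integer $e\ge1$ there are a pattern $G$ and $0<\varepsilon<1$ such that the following holds for all large $n$. Let a monotone circuit, whose input is a relation $R\subseteq U^3$, have at most $n^e$ gates and depth at most $n^\varepsilon$. If it rejects every core-free relation, then it accepts $G_y$ for at most one third of the $y\in Y$.*

The proof is in annex B. It is essential that $c$ does not depend on $n$. An arbitrary new relation can give a structure many types, but by (1) the relation $G_y$ only costs $c$ more variables.

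## 5 Application: ranked constants

Call $A$ *ranked* if its only closed predicate besides equality is a total preorder of $U$. Let $\rho(A)$ be the number of its classes. For ranked structures $\tau_k(A)\le(k\rho(A))^k$ and $\tau_2(A)\ge\rho(A)+1$. Item 4 of theorem 1 therefore says that, for some $k$, all $A\in\mathcal C$ satisfy

$$(\rho(A)+1)^k\ge|A|.$$

The program of example 1 needs exponentially fewer ranks.

**Theorem 3.** *Under Fitting semantics, with $edge$ open, the following are equivalent for every class $\mathcal C$ of ranked structures.*

1. *$P_{path}$ has a reliable reformulation over $\mathcal C$.*
2. *Some program that is weakly reliable over $\mathcal C$ makes $path(x,y)$ true exactly when $K$ contains a nonempty chain of true edges from $x$ to $y$.*
3. *There is a $k$ such that $(\rho(A)+1)^k\ge\log_2|A|$ for all $A\in\mathcal C$.*

The proof is in annex E. Taking $\rho=1$ shows that, on unordered domains of unbounded size, no reliable program computes the transitive closure of a partially known relation, whatever predicates it invents.

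## 6 Conclusion

With total knowledge, a suitable syntax makes the extensional test sound at no cost in expressive power. With arbitrary unknown facts, such a syntax exists exactly when the completely known predicates define a clock. Without a clock, a learner that wants its examples proved must either give up some concepts or check more than coverage and rejection, as ICN does.

Our constructions invent predicates, and we have not determined when this can be avoided. We also leave open the exact condition for $P_{path}$ on classes that are not ranked.

## References

[1] Abiteboul S., Vianu V., 1995. Computing with first-order logic. Journal of Computer and System Sciences 50(2).

[2] Bergadano F., Gunetti D., 1993. An interactive system to learn functional logic programs. Proceedings of IJCAI-93.

[3] Berkholz C., 2012. On the complexity of finding narrow proofs. Proceedings of FOCS 2012.

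[4] Cameron-Jones R.M., Quinlan J.R., 1993. Avoiding pitfalls when learning recursive theories. Proceedings of IJCAI-93.

[5] Dawar A., Lindell S., Weinstein S., 1995. Infinitary logic and inductive definability over finite structures. Information and Computation 119(2).

[6] de Rezende S.F., Fleming N., Janett D.A., Nordström J., Pang S., 2024. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. arXiv:2411.14267.

[7] Fitting M., 1985. A Kripke-Kleene semantics for logic programs. Journal of Logic Programming 2(4).

[8] Flum J., Kubierschky M., Ludäscher B., 2000. Games and total Datalog¬ queries. Theoretical Computer Science 239(2).

[9] Garg A., Göös M., Kamath P., Sokolov D., 2020. Monotone circuit lower bounds from resolution. Theory of Computing 16.

[10] Göös M., Maystre G., Risse K., Sokolov D., 2024. Supercritical tradeoffs for monotone circuits. arXiv:2411.14268.

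[11] Immerman N., 1986. Relational queries computable in polynomial time. Information and Control 68.

[12] Karchmer M., Wigderson A., 1990. Monotone circuits for connectivity require super-logarithmic depth. SIAM Journal on Discrete Mathematics 3(2).

[13] Lloyd J.W., Topor R.W., 1984. Making Prolog more expressive. Journal of Logic Programming 1(3).

[14] Lovett S., Meka R., Mertz I., Pitassi T., Zhang J., 2022. Lifting with sunflowers. Proceedings of ITCS 2022.

[15] Martin L., Vrain C., 1995. A three-valued framework for the induction of general logic programs. Proceedings of the 5th International Workshop on Inductive Logic Programming.

[16] Moschovakis Y.N., 1974. Elementary Induction on Abstract Structures. North-Holland.

[17] Przymusinski T., 1990. The well-founded semantics coincides with the three-valued stable semantics. Fundamenta Informaticae 13(4).

[18] Raz R., McKenzie P., 1999. Separation of the monotone NC hierarchy. Combinatorica 19(3).

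[19] Seymour P.D., Thomas R., 1993. Graph searching and a min-max theorem for tree-width. Journal of Combinatorial Theory B 58(1).

[20] Van Gelder A., Ross K.A., Schlipf J.S., 1991. The well-founded semantics for general logic programs. Journal of the ACM 38(3).

## A Proof of lemma 2

*We must define each LFP relation on the closed predicates by a program with a unique fixpoint, which is total.*

A system of first-order definitions, written with $\neg$, $\wedge$ and $\exists$, becomes a program when each subformula is given its own predicate and clause, as in [13]. The fixpoints of this program correspond bijectively to the solutions of the system in Kleene's logic. Non-recursive definitions preserve uniqueness and totality. By the normal form of section 2.2, it is enough to treat the least fixpoint of a first-order formula $\varphi(x,S)$ that is positive in $S$.

Let $\emptyset=S_0\subsetneq\dots\subsetneq S_\ell=S_{\ell+1}$ be its stages. Let $|x|$ be the least $j$ with $x\in S_j$, or $\infty$ if there is none. We use a variant of stage comparison [16]:

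$$
\begin{aligned}
le(x,y)&\iff\varphi(x,lt(\cdot,y)),\\
lt(x,y)&\iff in(x)\wedge\neg le(y,x),\\
in(x)&\iff\exists u\,\varphi(u,\emptyset)\ \wedge\ \forall y\,\big[le(x,y)\vee\exists u\,(\varphi(u,le(\cdot,y))\wedge\neg le(u,y))\big].
\end{aligned}
$$

Take any three-valued solution. We show, by induction on finite $j=|x|$, that:

- $lt(\cdot,x)$ and $le(\cdot,x)$ are total, and equal $S_{j-1}$ and $S_j$;
- $in(x)$ is true;
- $lt(x,\cdot)$ is total, and equals the complement of $S_j$.

If $|y|\ge j$, then $lt(u,y)$ is true for all $u\in S_{j-1}$, by induction. By positivity $le(x,y)$ is true, so $lt(y,x)$ is false. If $|y|<j$, then $lt(y,x)$ is true by induction. This gives the first item.

The first conjunct of $in(x)$ is true because $S_1\neq\emptyset$. In the bracket, the first disjunct is true when $|y|\ge j$. The second is true when $|y|<j$, because $le(\cdot,y)=S_{|y|}\ne S_{|y|+1}$. So $in(x)$ is true, and the third item follows.

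Now let $|x|=\infty$. If $\ell=0$, the first conjunct of $in(x)$ is false. Otherwise any $y$ with $|y|=\ell$ makes the bracket false. So $in(x)$ and all $lt(x,y)$ are false.

Thus $in$ and $lt$, and hence $le$, are total and uniquely determined, and $in$ defines $S_\ell$. ∎

## B Proof of lemma 3

*We must show that a small, shallow monotone circuit rejecting all core-free relations accepts few of the $G_y$.*

The descent through the circuit, and the removal of rare inputs that precedes it, follow [9]. Sunflowers were brought to lifting in [14]. The adversary plays the robber of [19], in the spirit of the width-depth trade-offs of [3, 6].

Put $w=2e$, $m=2w+1$, $V=\mathbb Z_m\times\mathbb Z_m$ and $c=m^2$. Define

$$(a,b)'=(a,b+1),\qquad(a,b)''=(b,0).$$

*Row* $a$ is $\{a\}\times\mathbb Z_m$. Put $\varepsilon=1/(5c)$, $D=\lfloor n^{1/(4c)}\rfloor$, $\kappa=\lceil\sqrt n\,\rceil$ and $[D]=\{1,\dots,D\}$.

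For $h:U\to[D]$, let

$$R_h=\{(u,u',u'') : h(u')<h(u)\text{ or }h(u'')<h(u)\}.$$

This relation is core-free, since an element minimizing $h$ on a core would have no suitable triple. So the circuit rejects every $R_h$. List its gates as $g_1,\dots,g_\sigma$, with children before parents.

**B.1 The adversary.** A *pit* of $z\in[D]^V$ is a vertex $i$ with $z_i\le z_{i'}$ and $z_i\le z_{i''}$. Every minimum of $z$ is a pit. For $J\subseteq V$ with $|J|\le w$, call $(J,z)$ *$d$-safe* if $z$ has exactly one pit, the row of that pit misses $J$, and $\min z>dm$.

*Claim 1. If $(J,z)$ is $d$-safe, $d\ge1$ and $|J^*|\le w$, then some $z^*$ that agrees with $z$ on $J$ makes $(J^*,z^*)$ $(d-1)$-safe.*

Let the pit $o_0$ be in row $a$. Since $m>2w$, some row $b$ misses $J\cup J^*$. If $b=a$, keep $z$. Otherwise follow row $a$ from $o_0$ to $(a,b)$, then step to $(b,0)$. This is a simple path $o_0,\dots,o_\ell$ that avoids $J$, with $\ell\le m$.

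Set $z^*_{o_j}=z_{o_0}-j$ and keep the other values. No value increases, because $z_{o_0}=\min z$. So every vertex off the path still has a lower successor, and so does each $o_j$ with $j<\ell$. Hence $o_\ell$ is the only pit, and $\min z^*>(d-1)m$. This proves the claim.

Every vertex $i$ reaches $(0,0)$ in at most $m$ steps. Let $z^0_i$ be $D-m$ plus the distance from $i$ to $(0,0)$. For large $n$, the pair $(\emptyset,z^0)$ is $(\lfloor n^\varepsilon\rfloor+1)$-safe.

**B.2 Removing rare tuples.** A *partial tuple* $\mu$ is the restriction of some $y\in Y$ to a set $J\subseteq V$. It is *small* if $|J|\le w$. It is a *kernel* of $Z\subseteq Y$ if $Z$ contains $\kappa$ extensions of $\mu$, called *petals*, that pairwise differ at every coordinate outside $J$.

*Claim 2. At most $(c\kappa)^{w+1}N^{c-w-1}$ members of $Z$ extend no small kernel of $Z$.*

Let $Z'$ be the set of these members, and let $Z'_\mu$ consist of those extending $\mu$. Suppose that $\mu$ is small, with domain $J$, and that $Z'_\mu\ne\emptyset$. Then $\mu$ is not a kernel of $Z$. So a maximal subfamily of $Z'_\mu$ whose members pairwise differ everywhere outside $J$ has fewer than $\kappa$ members. Each tuple of $Z'_\mu$ agrees with one of them at some coordinate outside $J$.

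Hence $Z'_\mu$ is covered by at most $c\kappa$ sets $Z'_\nu$, where $\nu$ has one more coordinate. Applying this $w+1$ times, starting from the empty tuple, proves the claim.

Put $W_0=Y$, and define in turn

$$
\begin{aligned}
Z_j&=\{y\in W_{j-1} : g_j(G_y)=1\},\\
W_j&=W_{j-1}\setminus\{y\in Z_j : y\text{ extends no small kernel of }Z_j\}.
\end{aligned}
$$

The fraction of $Y$ outside $W_\sigma$ is at most $n^e(c\kappa/N)^{2e+1}=O(n^{-1/2})$. The construction has two consequences.

- **(AND)** If $g_j$ is an AND gate with child $g_i$, then $Z_j\subseteq Z_i$. So every kernel of $Z_j$ is a kernel of $Z_i$.
- **(OR)** If $g_j$ is an OR gate and $y\in Z_j$, then some child $g_i$ accepts $G_y$. Since $y\in W_i$, the tuple $y$ extends a small kernel of $Z_i$.

**B.3 Removing rare functions.** A *cell* is a set

$$\{h\in[D]^U : g_j(R_h)=0\text{ and }h(\mu_i)=\alpha_i\text{ for all }i\in J\},$$

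where $\mu$ is small with domain $J$, and $\alpha\in[D]^J$. There are at most $n^e(1+ND)^c$ cells. Densities are taken in $[D]^U$. Put

$$\delta=\exp(-\kappa/D^c)\le\exp(-n^{1/4}).$$

Start with $H=[D]^U$. While some cell meets $H$ in a nonempty set of density at most $\delta$, delete that set from $H$. Each cell is used at most once, so for large $n$ the total density deleted is less than $D^{-c}$. At the end, every cell that meets $H$ does so with density greater than $\delta$.

**B.4 The descent.** A *state* at the gate $g_j$ consists of:

- a small kernel $\mu$ of $Z_j$, with domain $J$;
- a $z$ such that $(J,z)$ is $d$-safe, where $d$ is the depth of the subcircuit at $g_j$;
- an $h\in H$ with $g_j(R_h)=0$ and $h(\mu_i)=z_i$ for all $i\in J$.

Suppose that the circuit accepts more than one third of the $G_y$. For large $n$, it accepts one with $y\in W_\sigma$. This gives a small kernel $\mu$ at the output gate. Claim 1, applied to $(\emptyset,z^0)$, gives $z$. The functions $h$ with $h(\mu_i)=z_i$ on $J$ have density at least $D^{-c}$, so one of them lies in $H$. Thus there is a state at the output gate.

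We show that a state at an AND or OR gate yields a state at a child, and that an input gate has no state. This is a contradiction.

*AND gate.* Some child rejects $R_h$. By (AND), the same $\mu,z,h$ form a state at that child.

*OR gate.* Let $H^*$ be the intersection of $H$ with the cell given by $g_j$, $\mu$ and $z|_J$. It contains $h$, so its density exceeds $\delta$. Fix $\kappa$ petals of $\mu$ in $Z_j$. Call a petal $y$ *free* if every $z^*\in[D]^V$ that agrees with $z$ on $J$ equals $(h^*(y_i))_{i\in V}$ for some $h^*\in H^*$.

Suppose that no petal is free. Then each petal has an assignment of values to its entries outside $J$ that no member of $H^*$ takes. These entries form disjoint sets for different petals. So $H^*$ has density at most $(1-D^{-c})^\kappa\le\delta$, which is false.

Take a free petal $y$. By (OR), it extends a small kernel $\mu^*$ at some child, with domain $J^*$. Claim 1 gives $z^*$, and freeness gives a matching $h^*\in H^*$. The OR gate rejects $R_{h^*}$, so the child does too. Thus $\mu^*,z^*,h^*$ form a state at the child.

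*Input gate.* Let the gate test the triple $(u,u',u'')$. This triple belongs to $G_y$ for every petal $y$. Let $i$ be the vertex with $u\in U_i$. All petals take the values $u,u',u''$ at $i,i',i''$, so these vertices lie in $J$. Since the triple is not in $R_h$, the vertex $i$ is a pit of $z$. But the only pit of $z$ lies outside $J$. ∎

## C Proof of theorem 1

*We must show that items 1–5 are equivalent.*

Item 1 implies items 2 and 3. Item 4 implies item 5 by the definable ordering of types (section 2.2). Three implications remain.

**C.1 Item 5 implies item 1.** Take any fixpoint of the clocked version of $P$. By lemma 2, $first$, $next$ and $last$ have their intended total values, and $und$ is undefined.

By induction on $j$, if $T$ is in class $j$, then $\hat p(x,T)$ has the value of $p(x)$ in $F_{P,K}^j(\emptyset)$. A consistent set has at most $bn^v$ literals, so $F_{P,K}^L(\emptyset)=M_P(K)$. The fixpoint is therefore unique and gives $q$ its value in $M_P(K)$. Lemma 1 concludes.

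**C.2 From programs to circuits.** Let $Q$ be a program with $b$ defined predicates. Let $v\ge3$ bound all arities and the number of variables in each clause, and put $k=2v$. Write $F_K$ for $F_{Q,K}$ and $M(K)$ for $M_Q(K)$. Let $K\subseteq K'$ be open parts over $A$. We need three facts.

**(a)** *For all $t$, we have $M(K)\subseteq F_K^t(M(K'))$.*

Indeed $M(K)\subseteq M(K')$, and $M(K)$ is a fixpoint of the monotone operator $F_K$.

**(b)** *Suppose that the true and the false atoms of $K$ and $K'$ are defined by quantifier-free formulas in an expansion $B$ of $A$. Let $t\ge b\,\tau_k(B)$. Then $F_K^t(\emptyset)=M(K)$, and $F_K^t(M(K'))$ is a fixpoint of $F_K$. If $Q$ is weakly reliable and $A\in\mathcal C$, this fixpoint has the same target literals as $M(K)$.*

Call a consistent set *definable* if the true and the false atoms of each predicate are defined in $B$ by $k$-variable formulas. The operators $F_K$ and $F_{K'}$ preserve definability: use $v$ variables for the clause, and $v$ others to pass arguments through equalities. Hence $M(K')$ is definable.

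A strictly monotone sequence of definable sets has at most $b\,\tau_k(B)$ steps, since each step changes some predicate on a whole type. The iteration of $F_K$ from $\emptyset$ increases. The iteration from $M(K')$ decreases, because

$$F_K(M(K'))\subseteq F_{K'}(M(K'))=M(K').$$

Both have therefore stopped at stage $t$. The last assertion follows from (a) and the fact that a fixpoint is a passing sample.

**(c)** *For fixed $A$, $I$ and $t\ge1$, one monotone circuit computes all the bits "$l\in F_K^t(I)$" from the bits "$l\in K$". It has $O(tn^v)$ gates, fan-in $O(n^v)$ and depth at most $2t$.*

Each stage uses an OR of ANDs for a positive literal, and an AND of ORs for a negative one.

**C.3 Choice of the structure.** Suppose that item 4 fails and that $Q$ witnesses item 2 or item 3. Take $b,v,k$ from C.2, and take $G,c,\varepsilon$ from lemma 3 with $e=v+2$.

For every $j$, some $A\in\mathcal C$ has $\tau_{j(k+2c)}(A)<n=|A|$. By (1), $2\le\tau_{k+2c}(A)<n^{1/j}$. Taking $j$ large, we make $n$ as large as we wish and ensure that

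$$t:=b\,\tau_{k+2c}(A)\le b\,n^{\varepsilon/2}.$$

Lemma 3 then applies to the circuits of (c), even with two more layers and $n+1$ more gates. By (1), fact (b) applies whenever $K$ and $K'$ are defined by equalities from at most $2c$ named elements.

**C.4 Item 2 implies item 4.** In the situation of C.3, let $Q$ be a weakly reliable reformulation of $P_{pos}$. Let $K_R$ make $fraction$ false outside $R$ and unknown on $R$.

In $M_{P_{pos}}(K_R)$, the elements $x$ for which $pos(x)$ is not false form a core, if there are any. Conversely, by induction on the stages, $pos$ never becomes false on a core. So all $pos(x)$ are false exactly when $R$ is core-free.

Let $\Gamma(R)=1$ if some $\neg pos(x)$ is missing from $F_{K_R}^t(M(K_\emptyset))$. By (c) and De Morgan's laws, $\Gamma$ is computed by a circuit that is monotone in $R$ and within the bounds of lemma 3. By (a), it rejects every core-free relation. By (b), it accepts every $G_y$. This contradicts lemma 3.

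**C.5 Item 3 implies item 4.** We first record two properties of $P_{race}$.

**(i)** *Let $r$ be false outside a core-free relation $R$, and let $s$ be true on a relation with a core $\Delta$. Then $q(x,x')$ is false for all $x\in U$ and $x'\in\Delta$.*

Let $Z$ be the set of $x$ such that $q(x,x')$ is not false for some $x'\in\Delta$. If $x\notin Z$, then $p(x,x')$ is true for all $x'\in\Delta$, because $\Delta$ is a core. If $x\in Z$, with witness $x'$, then there is a triple $(x,y,z)\in R$ for which neither $p(y,x')$ nor $p(z,x')$ is true. Hence $y,z\in Z$. As $R$ is core-free, $Z$ is empty.

**(ii)** *Let $s$ be false outside a core-free relation, and let $r$ be true on a relation with a core $\Delta$. Then $q(x,x')$ is true for all $x\in\Delta$ and $x'\in U$.*

The same argument, with the two clauses exchanged, makes $p(x,x')$ false for all these pairs. The first clause then makes $q(x,x')$ true.

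In the situation of C.3, let $Q$ be a weakly reliable extension of $P_{race}$. Properties (i) and (ii) then hold for $Q$ too. Put

$$K(R,S)=\{\neg r(u):u\in U^3\setminus R\}\cup\{s(u):u\in S\}.$$

A set of literals has a *false column* if, for some $x'$, it contains $\neg q(x,x')$ for every $x$. Call $(y,y^*)\in Y^2$ *lost* if $M(K(G_y,G_{y^*}))$ has a false column. We count the lost pairs in two ways.

*At least two thirds of the pairs are lost.* Fix $y^*$. Let $\Gamma_1(R)=1$ if

$$F_{K(R,G_{y^*})}^t\big(M(K(\emptyset,G_{y^*}))\big)$$

has no false column. By (c) and De Morgan's laws, this is a monotone circuit in $R$. By (i) and (a), it rejects every core-free relation. By lemma 3, it rejects $G_y$ for at least two thirds of the $y$. By (b), the pair $(y,y^*)$ is lost for each such $y$.

*At most one third of the pairs are lost.* Fix $y$. Let $\Gamma_2(S)=1$ if $F_{K(G_y,S)}^t(\emptyset)$ has a false column. This is a monotone circuit in $S$.

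Let $S$ be core-free, and let $K'\supseteq K(G_y,S)$ be the total open part in which $r$ is $G_y$ and $s$ is $S$. By (ii), $M(K')$ contains $q(y_i,x')$ for all $i$ and $x'$. Being consistent, it has no false column, and neither has its subset $F_{K(G_y,S)}^t(\emptyset)$. So $\Gamma_2$ rejects every core-free relation.

By lemma 3, $\Gamma_2$ accepts $G_{y^*}$ for at most one third of the $y^*$. By (b), it accepts $G_{y^*}$ exactly when $(y,y^*)$ is lost.

The two counts contradict each other. ∎

## D Proof of theorem 2

*We must show that a clock is also necessary and sufficient under the well-founded semantics.*

We use the description of this semantics in [17]. Given a consistent $I$, start with all defined atoms false and apply the clauses repeatedly in Kleene's logic. Read negated defined atoms in $I$, and unnegated ones in the current iterate. Truth values only rise, so this stops within $2bn^v$ steps at some $\Psi_K(I)$. The well-founded model $WF(K)$ is the limit of the increasing sequence $\Psi_K^j(\emptyset)$, reached within $bn^v$ steps.

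It follows that $WF(K)$ is a fixpoint of $F_K$ and is monotone in $K$. It is also definable in the sense of C.2(b) whenever $K$ is quantifier-free definable in $B$.

*Necessity.* Consider the program

$$pos(X)\leftarrow fraction(X,Y,Z),\ \neg neg(Y),\ \neg neg(Z).\qquad neg(X)\leftarrow\neg pos(X).$$

No defined atom occurs unnegated in a body, so its two semantics coincide. It makes the same $pos$ atoms false as $P_{pos}$ does under Fitting semantics. Fact (a), and the part of fact (b) used in C.4, rely only on the three properties of $WF$ just listed. So C.3 and C.4 apply to this program with $WF$ in place of $M$.

*Sufficiency.* Take the predicates $first$, $next$, $last$ and $und$ of section 4.1, with the clauses

$$
\begin{array}{ll}
p^\circ(X,S)\leftarrow first(S),\ und & \text{for each defined } p,\\
p^\circ(X,S)\leftarrow next(S',S),\ last(T),\ \hat p(X,S',T) & \text{for each defined } p,\\
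\hat p(X,S,T)\leftarrow next(T',T),\ \hat l_1,\dots,\hat l_j & \text{for each clause } p(X)\leftarrow l_1,\dots,l_j,\\
q(X)\leftarrow last(S),\ q^\circ(X,S). &
\end{array}
$$

Here a defined literal $p'(Y)$ becomes $\hat p'(Y,S,T')$, and a defined literal $\neg p'(Y)$ becomes $\neg p'^{\circ}(Y,S)$. Basic literals are unchanged.

Take any fixpoint, and use induction on the class $j$ of $S$ and then on the class $i$ of $T$. The values of $p^\circ(\cdot,S)$ are those of $p$ in $\Psi_K^j(\emptyset)$. The values of $\hat p(\cdot,S,T)$ are those at step $i$ of the computation of $\Psi_K^{j+1}(\emptyset)$. So the fixpoint is unique. It is therefore the well-founded model of the new program, and it gives $q$ the required values. By the proof of lemma 1, it contains every passing sample. ∎

## E Proof of theorem 3

*We must show that, on ranked structures, $(\log n)^{\Omega(1)}$ ranks are necessary and sufficient for paths.*

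Item 1 clearly implies item 2.

**E.1 Item 2 implies item 3.** We use the theorem of Karchmer and Wigderson [12]: a monotone circuit of fan-in two that decides whether an $n$-vertex graph has a path between two fixed vertices has depth $\Omega(\log^2n)$.

Let $Q$ witness item 2, and use the notation of C.2. Take $A\in\mathcal C$ and distinct $x,y\in U$. Put $\rho=\rho(A)$ and $t=b(2k\rho)^k$. For $R\subseteq U^2$, let $K_R$ make $edge$ true on $R$ and unknown elsewhere. Let

$$\Gamma(R)=1\iff path(x,y)\in F_{K_R}^t(M(K_{U^2})).$$

If $R$ has a path from $x$ to $y$, then $\Gamma(R)=1$ by (a).

Otherwise, let $S$ consist of $x$ and the vertices reachable from it, and put $R^*=U^2\setminus(S\times(U\setminus S))$. Then $R\subseteq R^*$, and $R^*$ has no path from $x$ to $y$. In $(A,S)$, the orbit of a $k$-tuple is determined by its ranks, its membership in $S$ and its equalities. So $\tau_k(A,S)\le(2k\rho)^k$. Fact (b) gives $\Gamma(R^*)=0$, and monotonicity gives $\Gamma(R)=0$.

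Thus $\Gamma$ decides connectivity. By (c), it has a monotone circuit of fan-in two and depth $O(t\log n)$. Hence $\rho^k=\Omega(\log n)$. Since $\rho+1\ge2$, a larger exponent absorbs the constant and the small values of $n$. This gives item 3.

**E.2 Item 3 implies item 1.** Order the pairs $(u,u')$ by the rank of $u$, and then by whether $u=u'$. This gives $2\rho\ge\rho+1$ classes. The $(k+2)$-th lexicographic power has at least $4\log_2n$ classes. Numbering them $0,\dots,L$, we get $2^L\ge n^2$.

Define $first$, $next$ and $last$ for this preorder by lemma 2. Add the clause for $und$ and the clauses

$$
\begin{aligned}
walk(X,Y,T)&\leftarrow first(T),\ edge(X,Y).\\
walk(X,Y,T)&\leftarrow next(T',T),\ walk(X,Z,T'),\ walk(Z,Y,T').\\
near(X,Y,T)&\leftarrow first(T),\ edge(X,Y).\\
near(X,Y,T)&\leftarrow next(T',T),\ near(X,Y,T').\\
near(X,Y,T)&\leftarrow next(T',T),\ walk(X,Z,T'),\ near(Z,Y,T').\\
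path(X,Y)&\leftarrow last(T),\ near(X,Y,T).\\
path(X,Y)&\leftarrow last(T),\ walk(X,Z,T),\ und.
\end{aligned}
$$

Write $edge^j$ for the $j$-fold composition of $edge$ in Kleene's logic. Take any fixpoint and any $T$ in class $i$. By induction on $i$, the relation $walk(\cdot,\cdot,T)$ equals $edge^{2^i}$, and $near(\cdot,\cdot,T)$ equals $\bigvee_{1\le j\le2^i}edge^j$. So the fixpoint is unique, and $path(x,y)$ has the value

$$\bigvee_{1\le j\le2^L}edge^j(x,y)\ \vee\ \exists z\,\big(edge^{2^L}(x,z)\wedge und\big).$$

By distributivity, this is the value of $path(x,y)$ at stage $2^L$ of the Fitting iteration of $P_{path}$. That iteration stops within $n^2\le2^L$ steps. The program is therefore a reformulation of $P_{path}$, and it is reliable by lemma 1. ∎
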